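\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\parenv{\lparen}{\rparen}
\DeclarePairedDelimiter\set{\{}{\}}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\bx}{\boldsymbol{x}}
\DeclareMathOperator{\ccap}{\mathsf{cap}}

\begin{document}

\title{On the Capacity of Paths, Uniform Sunflowers, and Intersecting Pairs of Coloring Channels:\\ A Coin-Tossing Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coloring channel keeps the letters that belong to a given subset of the alphabet and deletes the rest. Yu and Schwartz found the capacity of a path of such channels by solving an entropy-maximization problem with continued fractions and Chebyshev polynomials. The capacity was later derived from the Cartier--Foata formula for trace monoids. We give a short self-contained proof that needs neither approach. Each channel tosses a biased coin, and we count the outputs that agree with the tosses. The lower bound comes from the pigeonhole principle, the upper bound from the fact that a prefix is determined by its length, and the biases from one trigonometric identity. The same lemma proves the other two exact-capacity theorems of Yu and Schwartz, for uniform sunflowers and for two intersecting sets. All three are obtained in their original form, for all parameters.
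\end{abstract}

\begin{IEEEkeywords}
Coloring channel, capacity, sequence reconstruction, first-moment method
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{B}{ariffi}, Wachter-Zeh, and Yaakobi~\cite{BarWacYaa25} proposed the \emph{coloring channel} as a model for reading a protein in which only some types of amino acids are labeled. The receiver sees the labeled letters in their original order, and nothing else. Several channels give several views of one input, much as in Levenshtein's reconstruction problem~\cite{Lev01}, but these views need not determine it. For instance, through the channels $\set{\mathrm{a,l,r,t}}$ and $\set{\mathrm{i,l,r,t}}$, both ``trail'' and ``trial'' are seen as the pair ``tral'', ``tril''. The \emph{capacity} is the exponential growth rate of the number of inputs that can be told apart.

Yu and Schwartz~\cite{YuSch26} determined the capacity for three families of channels: uniform sunflowers, two intersecting sets, and paths. In each case they count the outputs of a given composition, estimate the count by entropies, prove concavity, and solve the resulting optimization problem. The hardest of the three is the path theorem~\cite[Th.~8]{YuSch26}, which we take as their main theorem. Its proof also rests on three lemmas about continued fractions and Chebyshev polynomials.

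The simplest earlier proof that we know of goes through trace monoids. Bariffi, Cohen, Wachter-Zeh, and Yaakobi~\cite[Th.~IV.13]{BarCohWacYaa26}, and Yu, Ge, and Schwartz~\cite[Th.~4]{YuGeSch26}, express the capacity of an arbitrary sequence of coloring channels by a root of an independence polynomial. This route has four steps. The outputs are identified with the elements of a partially commutative monoid~\cite{CorPer85}. Their generating function is found by Cartier--Foata inversion~\cite{CarFoa69}, which~\cite{BarCohWacYaa26} rederives in the language of channels. The growth rate is tied to the smallest positive pole. Finally, the polynomial of the given family is computed and its smallest positive root is located, as is done for paths in~\cite[Sec.~VI]{BarCohWacYaa26}. The monoid of a path had also been studied by Vershik, Nechaev, and Bikbov~\cite[Sec.~3]{VerNecBik99}, by means of a normal form and the spectrum of its transfer matrix.

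Our contribution is a direct proof, which for a path can be described in a few sentences. Let each of the $t$ channels fill a tape by tossing a coin between its two letters. The biases can be chosen so that, for every input of length $n$ over the letters of the path, the $t$ outputs are prefixes of the $t$ tapes with the same probability, $m^{-n}$. Whatever the tapes hold, some input has this property: it can be built letter by letter, since at each step the $t$ tapes rule out at most $t$ of the $t+1$ letters. At most $(n+1)^t$ output tuples have this property, since a prefix is determined by its length. Hence the number of output tuples is between $m^n$ and $(n+1)^t m^n$.

This argument never needs the exact number of outputs, nor a description of which inputs are confusable. It uses no generating functions, matrices, estimates of binomial coefficients, or optimization, and there is no root whose extremality must be checked. We state it with letters replaced by blocks of letters, so that it proves all three of~\cite[Ths.~3, 4, and~8]{YuSch26}, in the entropy form in which they were stated. The capacities themselves are not new. The trace-monoid formula also remains more general, as it covers cycles and every other sequence of channels. The pairs-graph reduction and the bounds of~\cite[Sec.~IV]{YuSch26} are neither used nor reproved here.

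Some ingredients of the proof are borrowed. The equations that fix the biases are the stationarity equations of the optimization problems in~\cite{YuSch26}, now read as statements about probabilities. Reading from random tapes drawn in advance is the device of Wilson~\cite{Wil96} and of Moser and Tardos~\cite{MosTar10}, and our letter-by-letter construction is the sink popping of Cohn, Pemantle, and Propp~\cite{CohPemPro02}, run on a tree, where it never stops. Kolipaka and Szegedy~\cite{KolSze11} related the Moser--Tardos process to the independence polynomial. The upper bound imitates the folklore probabilistic proof of Kraft's inequality. No result from any of these works is assumed below.

Section~\ref{sec:prelim} sets up the notation. Section~\ref{sec:exact} proves the counting lemma and applies it to the three families. Section~\ref{sec:conc} summarizes the results and explains where the method stops.

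\section{Preliminaries}
\label{sec:prelim}

Our notation follows~\cite{YuSch26}. We write $[i,j]\eqdef\set{i,i+1,\dots,j}$ and $[n]\eqdef[1,n]$, and the alphabet is $\Sigma=[q]$, with $q\geq 2$. The binary entropy function is $H(x)\eqdef -x\log_2x-(1-x)\log_2(1-x)$. Straight from its definition, for all $a,b>0$,
\begin{equation}
\label{eq:entropy}
(a+b)H\parenv*{\frac{b}{a+b}}\log_q 2 = a\log_q\frac{a+b}{a}+b\log_q\frac{a+b}{b}.
\end{equation}

A \emph{coloring channel} is a non-empty set $I\subseteq\Sigma$. For a sequence $\bx$ over $\Sigma$, we let $\bx_I$ be what remains of $\bx$ once the letters outside $I$ are deleted. The \emph{output} of $\bx$ under a sequence of coloring channels $\cI=(I_1,\dots,I_t)$ is the tuple $\bx_\cI\eqdef(\bx_{I_1},\dots,\bx_{I_t})$. The set of outputs and the \emph{capacity} are
\[
\cA_\cI(n)\eqdef\set*{\bx_\cI : \bx\in\Sigma^n},
\qquad
\ccap(\cI)\eqdef\limsup_{n\to\infty}\frac1n\log_q\abs*{\cA_\cI(n)}.
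\]
The alphabet may contain letters that belong to no channel.

\section{Exact Capacity}
\label{sec:exact}

The three families share the following shape.

\begin{definition}
\label{def:tree}
Let $t\geq1$, let $E$ be the set of $t$ edges of a tree on the vertices $[0,t]$, and let $B_0,\dots,B_t\subseteq\Sigma$ be non-empty and pairwise disjoint. The sequence $\cI=(I_e)_{e\in E}$, where $I_{\set{u,v}}\eqdef B_u\cup B_v$, is called a \emph{tree of blocks}. A vector $(\alpha_0,\dots,\alpha_t)$ of positive reals with sum $1$ is \emph{$m$-balanced} for $\cI$ if
\begin{equation}
\label{eq:balance}
\abs*{B_v}\prod_{u:\set{u,v}\in E}\frac{\alpha_u+\alpha_v}{\alpha_v}=m \qquad\text{for all $v\in[0,t]$.}
\end{equation}
\end{definition}

All of the counting in this paper is done in the next lemma.

\begin{lemma}
\label{lem:count}
If a tree of blocks $\cI$ with $t$ channels has an $m$-balanced vector, then for all $n\geq1$,
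\[
m^n\leq\abs*{\cA_\cI(n)}\leq(n+1)^t m^n.
\]
\end{lemma}

\begin{IEEEproof}
Let $B\eqdef B_0\cup\dots\cup B_t$. Draw the following random tapes of length $n$, with all entries independent.
\begin{itemize}
\item For each edge $e=\set{u,v}$, a tape $Z_e\in\set{u,v}^n$, in which an entry is $u$ with probability $\frac{\alpha_u}{\alpha_u+\alpha_v}$ and $v$ with probability $\frac{\alpha_v}{\alpha_u+\alpha_v}$.
\item For each vertex $v$, a tape $Y_v\in B_v^n$ with uniformly distributed entries.
\end{itemize}
Say that a sequence $\bx$ of length at most $n$ \emph{fits} if every $\bx_{B_v}$ is a prefix of $Y_v$, and every $\bx_{I_e}$ becomes a prefix of $Z_e$ when each letter is replaced by the index of its block. Since $\bx_{B_v}$ can be read from $\bx_{I_e}$ for any edge $e$ at $v$, this event depends only on $\bx_\cI$. We may therefore speak of outputs that fit.

Each occurrence in $\bx$ of a letter of $B_v$ prescribes one new entry of $Y_v$, and one new entry of $Z_e$ for every edge $e$ at $v$. By~\eqref{eq:balance}, these entries are all as prescribed with probability $1/m$. Letters outside $B$ prescribe nothing. Thus, for $\bx\in\Sigma^n$,
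\begin{equation}
\label{eq:prob}
\Pr[\bx_\cI\text{ fits}]\geq m^{-n},\qquad\text{with equality if $\bx\in B^n$.}
\end{equation}

For the lower bound, we show that whatever the tapes hold, some $\bx\in B^n$ fits. The empty sequence fits. Given a sequence over $B$ of length less than $n$ that fits, look at the first unused entry of each $Z_e$. It names one end of $e$, and we say it rules out the other end. The $t$ edges rule out at most $t$ of the $t+1$ vertices, so some vertex $v$ is named by all the edges at $v$. Appending the first unused letter of $Y_v$ gives a longer sequence that fits, and we continue up to length $n$. The union bound over the distinct outputs of $B^n$, together with~\eqref{eq:prob}, now gives $1\leq\abs{\cA_\cI(n)}m^{-n}$.

For the upper bound, fix the tapes. If $\bx$ fits, then each $\bx_{I_e}$ is determined by its length: $Z_e$ tells which block each position comes from, and the tapes $Y_v$ supply the letters. The $t$ lengths lie in $[0,n]$, so at most $(n+1)^t$ members of $\cA_\cI(n)$ fit. Taking expectations and using~\eqref{eq:prob}, we get $\abs{\cA_\cI(n)}m^{-n}\leq(n+1)^t$.
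\end{IEEEproof}

When the blocks are single letters, as they are for a path, the tapes $Y_v$ play no role and we may write letters on the tapes $Z_e$ directly.

\begin{example}
For $\cI=(\set{1,2},\set{2,3},\set{3,4})$, the vector $\frac16(1,2,2,1)$ gives the coins $(\frac13,\frac23)$, $(\frac12,\frac12)$, and $(\frac23,\frac13)$. An end letter has probability $\frac13$ of agreeing with its tape, and an inner letter has probability $\frac23\cdot\frac12=\frac13$ of agreeing with its two tapes, so $m=3$. Suppose the tapes are $211$, $323$, and $344$. Their first entries rule out $1$, $2$, and $4$, so $\bx$ starts with $3$. It may be continued to $\bx=321$, whose output $(21,32,3)$ consists of prefixes of the tapes.
\end{example}

\begin{corollary}
\label{cor:cap}
If $(\alpha_0,\dots,\alpha_t)$ is $m$-balanced for a tree of blocks $\cI$, then
\begin{equation}
\label{eq:cap}
\ccap(\cI)=\log_q m=\sum_{v=0}^t\alpha_v\log_q\abs*{B_v}+\sum_{\set{u,v}\in E}(\alpha_u+\alpha_v)H\parenv*{\frac{\alpha_v}{\alpha_u+\alpha_v}}\log_q2.
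\end{equation}
\end{corollary}

\begin{IEEEproof}
Lemma~\ref{lem:count} gives the first equality. For the second, take the logarithm of~\eqref{eq:balance}, multiply by $\alpha_v$, and sum over $v$. Each edge contributes two terms, which are combined by~\eqref{eq:entropy}.
\end{IEEEproof}

All that remains is to check that the vector appearing in each theorem of~\cite{YuSch26} is balanced.

\subsection{Uniform sunflowers}

\begin{definition}
A \emph{$(k,p,t)$-sunflower} is a sequence of channels $I_i=B_0\cup B_i$, $i\in[t]$, where $B_0,\dots,B_t\subseteq\Sigma$ are pairwise disjoint, $\abs{B_0}=k$, and $\abs{B_1}=\dots=\abs{B_t}=p$.
\end{definition}

\begin{theorem}[{\cite[Th.~3]{YuSch26}}]
\label{thm:sunflower}
Let $\cI$ be a $(k,p,t)$-sunflower over $[q]$, with $k,p,t\geq1$. The equation
\begin{equation}
\label{eq:root}
\frac{pt(1-y)^t}{ky(1-(t-1)y/t)^{t-1}}=1
\end{equation}
has exactly one root $y^*\in(0,1)$, and $\ccap(\cI)=g(y^*)$, where
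\[
g(y)\eqdef(1-y)\log_qk+y\log_qp+(t-(t-1)y)H\parenv*{\frac{y}{t-(t-1)y}}\log_q2.
\]
\end{theorem}

\begin{IEEEproof}
The tree is a star with center $0$. For $y\in(0,1)$, put $\alpha_0=1-y$, $\alpha_1=\dots=\alpha_t=y/t$, and $\xi\eqdef\alpha_1/\alpha_0$. The left-hand side of~\eqref{eq:balance} is $p(1+\xi)/\xi$ for $v\in[t]$, and $k(1+\xi)^t$ for $v=0$. The ratio of these two numbers is $p/(k\xi(1+\xi)^{t-1})$, which is the left-hand side of~\eqref{eq:root}. As $y$ goes from $0$ to $1$, $\xi$ increases from $0$ to $\infty$, so the ratio decreases strictly and continuously from $\infty$ to $0$. Hence $y^*$ exists and is unique, and at $y=y^*$ the vector is balanced. The right-hand side of~\eqref{eq:cap} is then $g(y^*)$.
\end{IEEEproof}

\subsection{Two intersecting sets}

\begin{theorem}[{\cite[Th.~4]{YuSch26}}]
\label{thm:twosets}
Let $\cI=(I_1,I_2)$ be coloring channels over $[q]$ for which $k=\abs{I_1\cap I_2}$, $p_1=\abs{I_1\setminus I_2}$, and $p_2=\abs{I_2\setminus I_1}$ are all positive. Put
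\[
\Delta\eqdef\sqrt{(k+p_1+p_2)^2-4p_1p_2},\qquad
x_1^*\eqdef\frac12-\frac{k+p_2-p_1}{2\Delta},\qquad
x_2^*\eqdef\frac12-\frac{k+p_1-p_2}{2\Delta}.
\]
Then $\ccap(\cI)=M(x_1^*,x_2^*)$, where
\begin{align*}
M(x_1,x_2)&\eqdef(1-x_1-x_2)\log_qk+x_1\log_qp_1+x_2\log_qp_2\\
&\qquad+(1-x_2)H\parenv*{\frac{x_1}{1-x_2}}\log_q2+(1-x_1)H\parenv*{\frac{x_2}{1-x_1}}\log_q2.
\end{align*}
\end{theorem}

\begin{IEEEproof}
The blocks are $B_0=I_1\cap I_2$, $B_1=I_1\setminus I_2$, and $B_2=I_2\setminus I_1$, and the edges are $\set{0,1}$ and $\set{0,2}$. The number $m\eqdef(k+p_1+p_2+\Delta)/2$ satisfies $(m-p_1)(m-p_2)=km$, and it exceeds $p_1$ and $p_2$ because $\Delta>\abs{p_1-p_2}$. For $(\alpha_0,\alpha_1,\alpha_2)=(1-x_1^*-x_2^*,x_1^*,x_2^*)$ we have
\[
\alpha_0=\frac{k}{\Delta},\qquad \alpha_0+\alpha_1=\frac{m-p_2}{\Delta},\qquad \alpha_0+\alpha_2=\frac{m-p_1}{\Delta}.
\]
This gives~\eqref{eq:balance} for $v=0$. Moreover, $\frac{\alpha_1}{\alpha_0+\alpha_1}=1-\frac{k}{m-p_2}=\frac{p_1}{m}$, which gives both $\alpha_1>0$ and~\eqref{eq:balance} for $v=1$. The case $v=2$ is symmetric. The vector is thus $m$-balanced, and the right-hand side of~\eqref{eq:cap} is $M(x_1^*,x_2^*)$.
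\end{IEEEproof}

\subsection{Paths}

\begin{definition}
A \emph{path of length $t$} is a sequence of channels $I_i=\set{\sigma_{i-1},\sigma_i}$, $i\in[t]$, on distinct letters $\sigma_0,\dots,\sigma_t\in\Sigma$.
\end{definition}

The main theorem is stated in~\cite{YuSch26} for $t\geq3$. The proof below works for every $t\geq 1$.

\begin{theorem}[{\cite[Th.~8]{YuSch26}}]
\label{thm:path}
Let $\cI$ be a path of length $t\geq1$ over $[q]$. Put
\[
m^*\eqdef2+2\cos\parenv*{\frac{2\pi}{t+3}},\qquad r_0^*\eqdef m^*-1,\qquad
r_i^*\eqdef\frac{(m^*-1)r_{i-1}^*-1}{r_{i-1}^*+1}\quad\text{for $1\leq i\leq t-1$,}
\]
and
\[
\alpha_i^*\eqdef\frac{\prod_{j=0}^{i-1}r_j^*}{\sum_{\ell=0}^t\prod_{j=0}^{\ell-1}r_j^*}\quad\text{for $0\leq i\leq t$.}
\]
Then
\[
\ccap(\cI)=\sum_{i\in[t]}(\alpha_{i-1}^*+\alpha_i^*)H\parenv*{\frac{\alpha_i^*}{\alpha_{i-1}^*+\alpha_i^*}}\log_q2=\log_qm^*.
\]
\end{theorem}

\begin{IEEEproof}
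The blocks are $B_i=\set{\sigma_i}$, and the edges are $\set{i-1,i}$ for $i\in[t]$. Let $\theta\eqdef\frac{\pi}{t+3}$, so that $m^*=4\cos^2\theta$, and let
\[
\beta_i\eqdef\sin((i+1)\theta)\sin((i+2)\theta).
\]
Then $\beta_0,\dots,\beta_t>0$ and $\beta_{-1}=\beta_{t+1}=0$. The identity $\sin(i\theta)+\sin((i+2)\theta)=2\cos\theta\sin((i+1)\theta)$ gives $\beta_{i-1}+\beta_i=2\cos\theta\sin^2((i+1)\theta)$. Multiplying this equation by the same one for $i+1$, and dividing by $\beta_i^2$, we get
\begin{equation}
\label{eq:beta}
\parenv*{1+\frac{\beta_{i-1}}{\beta_i}}\parenv*{1+\frac{\beta_{i+1}}{\beta_i}}=m^*\qquad\text{for all $i\in[0,t]$.}
\end{equation}
At $i=0$ and at $i=t$, the factor of the missing neighbor equals $1$. Thus $(\beta_0,\dots,\beta_t)$, scaled to have sum $1$, is $m^*$-balanced.

To see that this is the vector in the statement, put $r_i\eqdef\beta_{i+1}/\beta_i>0$ for $i\in[0,t-1]$. By~\eqref{eq:beta}, $r_0=m^*-1$, and $(1+1/r_{i-1})(1+r_i)=m^*$ for $1\leq i\leq t-1$. Solved for $r_i$, the latter is the recursion defining $r_i^*$. Hence $r_i^*=r_i$, the products telescope, and $\alpha_i^*=\beta_i/\sum_{\ell=0}^t\beta_\ell$. Corollary~\ref{cor:cap} now gives both equalities.
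\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

We have derived the three exact-capacity theorems of~\cite{YuSch26} from a single first-moment count. Table~\ref{tab:summary} lists the balanced vectors. In each case Lemma~\ref{lem:count} gives slightly more than the capacity, since it determines the number of outputs to within a factor of $(n+1)^t$ at every length $n$.

The lower bound depends on there being more blocks than channels. A cycle of length $t\geq4$ has $t$ letters and $t$ channels, and its tapes can rule out all the letters at once. Fair coins satisfy~\eqref{eq:balance} there with $m=4$, whereas the true growth rate is $4\cos^2(\pi/(2t))$, see~\cite[Th.~5]{YuGeSch26} and~\cite{BarCohWacYaa26}. We leave open whether a coin-tossing argument as short as the one above can produce this value.

\begin{table}[ht]
\caption{The balanced vectors used in this paper. In each case $\ccap(\cI)=\log_q m$}
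\label{tab:summary}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\hline\hline
Type & Balanced vector, up to scaling & $m$ & Location\\
\hline\hline
$(k,p,t)$-sunflower & $(1-y^*,y^*/t,\dots,y^*/t)$ & $p(t-(t-1)y^*)/y^*$ & Theorem~\ref{thm:sunflower}\\
two intersecting sets & $(1-x_1^*-x_2^*,x_1^*,x_2^*)$ & $(k+p_1+p_2+\Delta)/2$ & Theorem~\ref{thm:twosets}\\
path of length $t$ & $\bigl(\sin\frac{(i+1)\pi}{t+3}\sin\frac{(i+2)\pi}{t+3}\bigr)_{i\in[0,t]}$ & $4\cos^2\frac{\pi}{t+3}$ & Theorem~\ref{thm:path}\\
\hline\hline
\end{tabular}
\end{table}

\end{document}
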